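# Bandits with Known Arm-Specific User Graphs: Minimax Regret up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who agree about one item may disagree about another. Graph Neural Bandits model this by giving every arm its own graph on the users. We determine how much such graphs can reduce regret when they are known. In our setting, $n$ users arrive i.i.d. from a known distribution for $T$ rounds, and there are $a$ fixed arms. The mean rewards of each arm are smooth on that arm's graph, whose edges carry arbitrary convex penalties. This includes Laplacian, total-variation and Lipschitz smoothness. For every such family of graphs, we characterize the minimax regret up to a factor polylogarithmic in $naT$. An elimination algorithm attains the bound by pooling users around random representatives, chosen separately for each arm. Their distribution solves an offline game, which we do not claim to solve efficiently. As consequences, we obtain a covering-number formula, a spectral bound, and an example in which arm-specific graphs reduce the dependence on $n$ from $\sqrt n$ to polylogarithmic while no shared graph does.

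## 1 Introduction

A recommender system can learn about one user from the feedback of similar users. Much of bandit theory describes similarity by a single object, such as a partition [2] or a social graph [7]. Qi, Ban and He [1] argued that this is too coarse: similarity comes in degrees, and it changes with the item. Their Graph Neural Bandits (GNB) framework attaches a weighted user graph to each arm, with the aim of replacing the usual factor $\sqrt n$ in the regret by a logarithm.

This leaves a basic question open. *Given one user graph per arm, what is the smallest achievable regret, and how should the graphs be used to achieve it?*

Solving the problem for each graph and adding the results does not answer this question, for two reasons. First, the arms compete for the same visits, and each graph spreads the burden of exploration over the users differently. Second, an arm may deviate from its usual behavior on only a $1/a$ fraction of the users. This matters little for one arm, but across $a$ arms it can change almost everyone's best recommendation.

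We answer the question up to logarithmic factors for known graphs, fixed arms, and i.i.d. users with a known distribution. Our contributions are:

- **[Problem Settings]** We formulate arm-specific collaboration through convex edge penalties, with no restriction on the graphs or on how they relate to one another. (**Section 3**)
- **[Proposed Framework]** We introduce Arm-wise Representative Elimination (ARE). It uses the graphs only before play, to draw representative users for each arm and each accuracy level. (**Section 4**)
- **[Theoretical Analysis]** For every family of graphs, ARE is minimax optimal up to a factor polylogarithmic in $naT$. No power of the number of arms is lost. (**Section 5**)
- **[Explicit Rates]** We evaluate the regret for arbitrary Lipschitz constraints and for paths, bound it spectrally for Laplacians, and separate arm-specific graphs from all shared graphs. (**Section 5**)

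Complete proofs are in the Appendix.

## 2 Related Works

Clustering of bandits [2] assumes an unknown partition shared by all arms. Its finite-armed minimax theory is developed in [5, 6]. Partitions that depend on the arm appear in [3, 4], under separation assumptions. GNB [1] replaces them by estimated weighted graphs, and suggests representative users as a way to save computation.

With one known graph, Gang of Bandits [7] and its kernel extension [8] have upper bounds based on log-determinants, and [9] treats adversarial losses. Saber et al. [10] obtain asymptotically optimal instance-dependent regret for one known matrix of pairwise constraints. Slivkins [11] allows a metric on context–arm pairs. This covers arm-specific Lipschitz constraints, but not energy budgets that the environment may spend anywhere. Blanchard and Goyal [13] study how groups with overlapping arm sets share exploration. Ma and Scarlett [14] prove a near-matching lower bound for general kernels without contexts. We know of no earlier minimax characterization for arbitrary arm-specific graphs, even with Laplacian penalties.

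Our proofs borrow several ideas. Elimination is due to [15] and is used with covariates in [12]. Choosing a random decomposition through a game follows Räcke [16]. Our tail metrics are conditional values at risk [17]. Lemma B.2 combines slab splitting in the style of Indyk [18] with an averaging argument familiar from cut trees [19]. The lower bound also uses proportional allocation [20], dyadic thinning for unique coverage [21], and Assouad's method with standard change-of-measure tools [22].

## 3 Problem Definition

There are users $\mathcal U=[n]$, arms $[a]$ with $a\ge2$, and $T\ge2$ rounds. In round $t$, a user $u_t$ is drawn independently from a known distribution $\pi$ with full support. The learner sees $u_t$, picks an arm $x_t$, and receives $r_t\in[0,1]$. The reward is drawn independently from a distribution that depends only on $(u_t,x_t)$ and has unknown mean $f_{x_t}(u_t)$.

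**Definition 1 (Arm-Specific User Graph).** The graph of arm $x$ assigns to each pair $\{u,v\}$ a convex, lower semicontinuous penalty $\psi_{x,uv}:[0,\infty)\to[0,\infty]$ with $\psi_{x,uv}(0)=0$. The *energy* of $g:\mathcal U\to\mathbb R$ is
$$\mathcal E_x(g)=\sum_{\{u,v\}}\psi_{x,uv}\big(|g(u)-g(v)|\big).$$

Penalties are nondecreasing and satisfy $\psi(\theta s)\le\theta\psi(s)$ for $0<\theta\le1$. A missing edge has $\psi\equiv0$. The choices $ws^2$ and $ws$ give Laplacian and total-variation smoothness. A penalty that is zero up to a threshold and infinite beyond it gives a Lipschitz constraint.

**[Reward Constraint]** The arms are partitioned into known *budget groups*, and $f$ belongs to
$$\mathcal F=\Big\{f\in[0,1]^{a\times n}:\ \sum_{x\in B}\mathcal E_x(f_x)\le1\text{ for every group }B\Big\}.$$
Singleton groups give each arm its own budget. A single group gives a joint budget, as in [7].

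**[Learning Objective]** The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_x f_x(u_t)-f_{x_t}(u_t)\Big).$$
The minimax regret $R^*$ is the infimum over learners of the supremum of $R(T)$ over reward distributions with means in $\mathcal F$.

**[Comparison with GNB]** The analysis in [1] uses the edge weights $\exp(-|f_x(u)-f_x(v)|)$. Knowing lower bounds on these weights is exactly our Lipschitz case. However, GNB has changing arm contexts and estimates its graphs, whereas our arms are fixed and our graphs are given. Some side information is necessary in our model. Without it, the regret can be $\Omega(\sqrt{nT})$ even when each arm splits the users into just two groups (Appendix C.4).

**[Notation]** Let $L=\lceil\log_2(4naT)\rceil\ge4$. The *scales* are $\varepsilon_\ell=2^{-\ell}$ for $\ell\in[L]$. We write $s_+=\max(s,0)$. The symbols $O,\Omega,\Theta$ hide absolute constants, and a tilde also hides fixed powers of $L$.

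## 4 ARE: Proposed Framework

### 4.1 Choosing Representative Users

**Definition 2 (Plan).** A *plan* $D$ consists of a set $U\subseteq\mathcal U$ and a map $z_x:U\to\mathcal U$ for each arm. We call $z_x(u)$ the *representative* of $u$ for arm $x$. Define
$$k(D)=\sum_x|z_x(U)|,\qquad \mathrm{err}_\varepsilon(D,f)=\sum_{u\in U}\pi_u\sum_x\big(|f_x(u)-f_x(z_x(u))|-\varepsilon\big)_+,$$
$$\mathrm{cost}_\varepsilon(D,f)=\frac{k(D)}{\varepsilon}+T\varepsilon\,\pi(\mathcal U\setminus U)+T\,\mathrm{err}_\varepsilon(D,f).$$

The first term pays for estimating one mean per representative to accuracy $\varepsilon$. The second pays for the users on whom we give up at this accuracy. The third pays for users who are poorly represented.

**Definition 3 (Representation Complexity).** With $Q$ ranging over distributions on plans, let
$$V_\varepsilon=\min_Q\max_{f\in\mathcal F}\mathbb E_{D\sim Q}\,\mathrm{cost}_\varepsilon(D,f),\qquad \mathsf C=\max_{\ell\in[L]}V_{\varepsilon_\ell}.$$
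Let $Q_\ell$ attain the minimum at scale $\varepsilon_\ell$.

The empty plan gives $V_\varepsilon\le T\varepsilon$. At scale $1/2$ every plan costs at least $\min(T/2,2a)$, so $\mathsf C\ge1$.

### 4.2 Exploitation and Exploration with Pools

Each user has a set $A(u)$ of active arms and is either *live* or *retired*. Given a plan, the *pool* of a live user $u$ for $x\in A(u)$ is
$$P_x(u)=\{v\text{ live}:\ x\in A(v),\ z_x(v)=z_x(u)\}.$$
Pools of different arms are counted separately, so there are at most $k(D)$ pools.

> **Algorithm 1: Arm-wise Representative Elimination (ARE)**
>
> Draw $D_\ell\sim Q_\ell$ for each $\ell\in[L]$, and let $U_\ell$ be its user set. Give each user an arbitrary default arm.
>
> For epochs $s=0,1,\dots$, until round $T$ ends:
>
> 1. Set $N=2^s$. Make all users live, with $A(u)=[a]$.
> 2. For phases $\ell=1,\dots,L$, use plan $D_\ell$ and set $m=6L/\varepsilon_\ell^2$ and $M=N/m$.
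>    - **Retire.** Retire the live users outside $U_\ell$. Then, while some live $u$ has $\sum_{x\in A(u)}1/\pi(P_x(u))>M$, retire that user and update the pools.
>    - **Play $N$ rounds.** If $u_t$ is live, explore each $x\in A(u_t)$ with probability $1/(M\pi(P_x(u_t)))$. In all remaining cases, play the default arm.
>    - **Estimate.** Let $\hat f_x(u)$ be the total reward from this phase's explorations of $x$ on $P_x(u)$, divided by $m$.
>    - **Eliminate.** Each live user keeps the active arms whose estimates are within $6\varepsilon_\ell$ of that user's largest estimate.
> 3. Set each user's default arm to any member of $A(u)$.

Within a phase, each pool is fixed and is sampled in proportion to $\pi$. This keeps a few atypical users from dominating an estimate merely because they play the arm more often.

## 5 Theoretical Analysis

**Theorem 5.1 (Minimax Regret).** *There are absolute constants $c_1,c_2>0$ such that, for every problem of Section 3 (known graphs and budgets, fixed arms, i.i.d. users with known $\pi$),*
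$$c_1L^{-6}\,\mathsf C\ \le\ R^*\ \le\ c_2L^{5}\,\mathsf C .$$
*ARE attains the upper bound. The lower bound holds already for Bernoulli rewards.*

The main difficulty is the lower bound. A distribution of rewards that defeats every plan may still be easy for an adaptive learner. We convert it into independent local perturbations that defeat all learners and respect every energy budget.

The following corollaries are in the same setting.

**Corollary 5.2 (Lipschitz Graphs).** *Suppose the constraints are $|f_x(u)-f_x(v)|\le d_x(u,v)$ for arbitrary pseudometrics $d_x$. Let $\mathcal N_x(U,\varepsilon)$ be the least number of closed $d_x$-balls of radius $\varepsilon$ that cover $U$. Then*
$$R^*=\tilde\Theta\Big(\max_{\ell\in[L]}\ \min_{U\subseteq\mathcal U}\Big\{T\varepsilon_\ell\,\pi(\mathcal U\setminus U)+\frac1{\varepsilon_\ell}\sum_x\mathcal N_x(U,\varepsilon_\ell)\Big\}\Big).$$

**Corollary 5.3 (Laplacian Graphs).** *Suppose $\psi_{x,uv}(s)=w_{x,uv}s^2$. Let $\lambda_{x,1}\le\dots\le\lambda_{x,n}$ be the eigenvalues of $\mathcal E_x$ in $L^2(\pi)$, and let $\lambda_{x,n+1}=\infty$. Then ARE has regret*
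$$\tilde O\Big(\sqrt{T\textstyle\sum_x\tilde d_x}\Big),\qquad\text{where }\ \tilde d_x=\min_{k\in[n]}\Big(k+\frac T{\lambda_{x,k+1}}\Big).$$

**Corollary 5.4 (Paths).** *Let $\pi$ be uniform, $n\ge T\ge a^4$, and $1\le p<\infty$. Suppose each arm has its own budget and its own ordering $v_1,\dots,v_n$ of the users, with $\mathcal E_x(g)=n^{p-1}\sum_i|g(v_{i+1})-g(v_i)|^p$. Then*
$$R^*=\tilde\Theta\big(a^{(p+1)/(3p)}\,T^{2/3}\big).$$

**Corollary 5.5 (No Shared Graph Suffices).** *Let $\pi$ be uniform on $\mathcal U=\{0,1\}^a$, and require $f_x(u)$ to depend only on the coordinate $u_x$. Then $\mathsf C\le\sqrt{2T\log_2n}$. If $T\ge na^4$, every class of Section 3 that contains these instances and uses the same penalties for all arms has minimax regret $\Omega(\sqrt{nT})$.*

**Remark 5.6 (Soft Weights and Arm Dependence).** GNB combines soft weighting of users with arm-dependent similarity. In our setting these play different roles. By Theorem 5.1, soft aggregation improves the worst-case regret of suitably drawn hard pools by at most logarithmic factors. By Corollary 5.5, arm dependence can save a factor $\sqrt n$, up to logarithms.

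**Remark 5.7 (Number of Arms).** In Corollary 5.4 the exponent of $T$ is the same for every penalty, but the exponent of $a$ is not. It is $2/3$ for total variation and $1/2$ for the Laplacian, and it tends to $1/3$ as $p\to\infty$.

**Remark 5.8 (Effective Dimension).** Log-determinants, as used in [7, 8], accumulate a term from every eigenvalue. On a path with $n\ge T$ we have $\sum_{i\ge2}\log(1+T/\lambda_{x,i})=\Theta(\sqrt T)$, whereas $\tilde d_x=\Theta(T^{1/3})$. Our smaller quantity relies on i.i.d. arrivals, which those bounds do not require.

**Remark 5.9 (Computation).** Once the plans are drawn, ARE runs in time polynomial in $n$, $a$ and $T$. We make no efficiency claim for computing the distributions $Q_\ell$.

## 6 Conclusion

For known arm-specific user graphs, fixed arms, and i.i.d. users with a known distribution, one static quantity determines the minimax regret up to logarithmic factors. That quantity is the cost of representing users arm by arm. It remains open to sharpen the logarithms, to compute the plans efficiently for general penalties, and to handle adversarial arrivals.

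## A Proof of the Upper Bound

Fix $f\in\mathcal F$ and condition on the plans. Write $k_\ell=k(D_\ell)$ and $\mathrm{err}_\ell=\mathrm{err}_{\varepsilon_\ell}(D_\ell,f)$. There are at most $L$ epochs, each with $N\le T$. The *gap* of arm $x$ at $u$ is $\max_{x'}f_{x'}(u)-f_x(u)$. Let $\bar f_x(u)$ be the $\pi$-weighted average of $f_x$ over the current pool $P_x(u)$.

### A.1 Estimation and Retirement

**Lemma A.1.** *With probability at least $1-1/T$, every estimate in every completed phase satisfies $|\hat f_x(u)-\bar f_x(u)|\le\varepsilon_\ell$.*

**Proof.** Condition on the history before the phase. The retirement rule makes each user's exploration probabilities sum to at most one. A round explores a given pool $P$ at $v\in P$ with probability $\pi_v/(M\pi(P))$.

Thus $m\hat f_x(u)$ is a sum of independent $[0,1]$ variables with mean $m\bar f_x(u)$ and variance at most $m$. By Bernstein's inequality, the estimate fails with probability at most $2e^{-m\varepsilon_\ell^2/3}=2e^{-2L}$. A union bound over at most $T$ phases and $na$ pools per phase finishes the proof. ∎

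**Lemma A.2.** *The users retired in phase $\ell$ have mass at most $\pi(\mathcal U\setminus U_\ell)+6L^2k_\ell/(N\varepsilon_\ell^2)$.*

**Proof.** When the while-loop retires $u$, we have
$$M\pi_u\le\sum_{x\in A(u)}\pi_u\min\Big\{M,\frac1{\pi(P_x(u))}\Big\}\le\sum_{x\in A(u)}\int_{\pi(P_x(u))-\pi_u}^{\pi(P_x(u))}\min\{M,1/s\}\,ds.$$
As a pool shrinks, its intervals of integration do not overlap. Each pool therefore contributes at most $\int_0^1\min\{M,1/s\}\,ds\le1+\ln T\le L$ in total. Hence the loop retires mass at most $k_\ell L/M$. ∎

### A.2 Bounding the Pooling Error

Fix an epoch. For a user who remains live in phase $\ell$, let
$$e_\ell(u)=\sum_{x\in A(u)}\big(|f_x(u)-\bar f_x(u)|-2\varepsilon_\ell\big)_+,$$
where $A(u)$ is taken before elimination. For other users let $e_\ell(u)=0$.

**Lemma A.3.** *We always have $\sum_u\pi_ue_\ell(u)\le2\,\mathrm{err}_\ell$. If all estimates so far satisfy the bound of Lemma A.1 and $u$ is live at the end of phase $\ell$, then every arm in $A(u)$ has gap at most $12\varepsilon_\ell+2\sum_{i\le\ell}e_i(u)$.*

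**Proof.** In a pool of arm $x$ with representative $z$,
$$\big(|f_x(u)-\bar f_x(u)|-2\varepsilon_\ell\big)_+\le\big(|f_x(u)-f_x(z)|-\varepsilon_\ell\big)_++\big(|\bar f_x(u)-f_x(z)|-\varepsilon_\ell\big)_+.$$
By Jensen's inequality, the second term on the right is at most the pool average of the first. Summing over pools proves the first claim.

For the second claim, every active arm satisfies $|\hat f_x(u)-f_x(u)|\le3\varepsilon_\ell+e_\ell(u)$. Let $x^*$ be the best active arm before elimination. Every retained arm has mean at least $f_{x^*}(u)-12\varepsilon_\ell-2e_\ell(u)$.

If $x^*$ is eliminated, the largest estimate exceeds $\hat f_{x^*}(u)+6\varepsilon_\ell$. The arm with that estimate is retained and has mean at least $f_{x^*}(u)-2e_\ell(u)$. So the best active mean drops by at most $2e_\ell(u)$ in phase $\ell$, and the claim follows by induction. ∎

### A.3 Summing the Regret

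Phases that follow an inaccurate estimate contribute at most $1$ to the expected regret, by Lemma A.1. In every other phase, we condition on the history at its start and bound two kinds of plays.

**[Exploration]** An arm explored in phase $\ell$ has gap at most $24\varepsilon_\ell+2\sum_{i<\ell}e_i(u_t)$. This is trivial for $\ell=1$ and follows from Lemma A.3 otherwise. The phase has at most $mk_\ell$ explorations in expectation. Over all epochs, exploration therefore costs at most
$$144L^2\sum_\ell k_\ell/\varepsilon_\ell+4T\sum_\ell\mathrm{err}_\ell .$$

**[Default Plays]** Epoch $0$ costs at most $L$. Consider a completed epoch with phase length $N$. A user retired in phase $\ell$ receives a default arm with gap at most $24\varepsilon_\ell+2\sum_ie_i(u)$. For a user who is never retired, the gap is at most $12\varepsilon_L+2\sum_ie_i(u)$. By Lemmas A.2 and A.3, the new defaults have average gap at most
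$$12\varepsilon_L+\sum_\ell\Big(24\varepsilon_\ell\,\pi(\mathcal U\setminus U_\ell)+4\,\mathrm{err}_\ell+\frac{144L^2k_\ell}{N\varepsilon_\ell}\Big).$$
They are used for at most $2LN$ rounds. Over all epochs, the last term thus contributes at most $288L^4\sum_\ell k_\ell/\varepsilon_\ell$. The other terms are paid for at most $T$ rounds in total.

Altogether, the regret is $O(L)+O(L^4)\sum_\ell\mathrm{cost}_{\varepsilon_\ell}(D_\ell,f)$. Averaging over the plans and using $\mathsf C\ge1$ gives $R(T)=O(L^5\mathsf C)$. ∎

## B Proof of the Lower Bound

Fix a scale $\varepsilon$, and set
$$h=\frac{\varepsilon}{32L^2},\qquad\tau=\frac1{T\varepsilon^2}.$$
A *level* is a number $q\in\{1,\frac12,\dots,2^{-L}\}$. It will bound how often a perturbation is switched on.

### B.1 Tail Metrics

An *admissible system* consists of nonempty bounded sets $\Phi_{x,q}\subset\mathbb R^{\mathcal U}$, one for each arm and level, and numbers $\alpha_x\ge0$ that sum to at most one over each budget group. With
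$$d_{x,q}(u,v)=\sup_{\phi\in\Phi_{x,q}}|\phi(u)-\phi(v)|,$$
we require
$$\mathcal E_x(\phi)\le1\ \text{ for all }\phi\in\Phi_{x,q},\qquad q\sum_{\{u,v\}}\psi_{x,uv}\big(d_{x,q}(u,v)\big)\le\alpha_x.\tag{1}$$

There are finitely many plans, $\mathcal F$ is compact, and the cost is continuous in $f$. The minimax theorem and Carathéodory's theorem therefore give a finitely supported distribution $\mu$ on $\mathcal F$ with
$$\mathbb E_{f\sim\mu}\,\mathrm{cost}_\varepsilon(D,f)\ge V_\varepsilon\quad\text{for every plan }D.\tag{2}$$

**Lemma B.1.** *There is an admissible system in which $d_{x,q}(u,v)\le\varepsilon$ implies $\mathbb E_\mu\big(|f_x(u)-f_x(v)|-\varepsilon\big)_+\le q\varepsilon$.*

**Proof.** Take $\alpha_x=\mathbb E_\mu\mathcal E_x(f_x)$ and
$$\Phi_{x,q}=\big\{\mathbb E_\mu[\xi f_x]:\ \xi=\xi(f)\in[-1/q,1/q],\ \mathbb E_\mu|\xi|\le1\big\}.$$
Write $X=f_x(u)-f_x(v)$. Jensen's inequality and $\psi_{x,uv}(0)=0$ give
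$$\psi_{x,uv}(|\mathbb E\,\xi X|)\le\mathbb E\big[|\xi|\,\psi_{x,uv}(|X|)\big].$$
Summing over pairs with $\xi$ fixed proves the first part of (1). Choosing the maximizing $\xi$ for each pair and using $|\xi|\le1/q$ proves the second.

Now let $\rho=\mu(|X|>\varepsilon)$ and $\xi=\mathrm{sign}(X)\mathbf 1\{|X|>\varepsilon\}/\max(\rho,q)$. If $d_{x,q}(u,v)\le\varepsilon$, then $\mathbb E\big[|X|\mathbf 1\{|X|>\varepsilon\}\big]\le\varepsilon\max(\rho,q)$. Subtracting $\varepsilon\rho$ gives the claim. ∎

### B.2 Covering the Users by Low-Energy Bumps

The metric $d_{x,q}$ may have energy as large as $1/q$, so a function that is Lipschitz for it need not respect the budget. The next lemma also controls the energy of each function individually.

**Lemma B.2.** *Fix an admissible system, an arm $x$ and a level $q$. There are a partition of $\mathcal U$ into cores $C$ and a bump $b_C:\mathcal U\to[0,h]$ for each core such that:*

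1. *$C$ has $d_{x,q}$-diameter at most $\varepsilon$, and $b_C=h$ on $C$.*
2. *$\mathcal E_x(b_C)\le1/2$.*
3. *The bumps are divided into at most $L^2$ layers. Within each layer, the supports are disjoint and $q\sum_C\mathcal E_x(b_C)\le2\alpha_x$.*

**Proof.** *Step 1: a splitting tree.* Start from a nonempty set $W\subseteq\mathcal U$. If its diameter is at most $\varepsilon$, make it a leaf. Otherwise, some $\phi\in\Phi_{x,q}$ oscillates by more than $\varepsilon$ on $W$. After negating $\phi$ if necessary, at most half of $W$ satisfies $\phi\le\theta+\varepsilon/2$, where $\theta=\min_W\phi$. Put
$$W_i=\{u\in W:\phi(u)\le\theta+16hi\},\qquad 0\le i\le L^2.$$
These sets are nonempty and have size at most $|W|/2$.

Let $\gamma=2^{1/L}$. Since $\gamma^{L^2}>n$, some $i<L^2$ satisfies $|W_{i+1}|\le\gamma|W_i|$. Discard $W_{i+1}\setminus W_i$ and recurse on the children $W_i$ and $W\setminus W_{i+1}$. Attach to this node $\nu$ the function
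$$g_\nu=\phi-\theta-16h(i+\tfrac12).$$
It has energy at most $1$ and is $1$-Lipschitz for $d_{x,q}$. It is at most $-8h$ on one child and at least $8h$ on the other.

By induction, at least a fraction $\gamma^{-\log_2|W|}$ of $W$ reaches the leaves. Indeed, $W_i$ has at most half the size of $W$, so its guarantee gains a factor $\gamma$, which pays for the discarded users. In particular, at least half of $W$ reaches the leaves.

*Step 2: bumps for the leaves.* Let $\mathcal S$ be a nonempty set of leaves. Call a node *branching* if both of its subtrees contain a leaf of $\mathcal S$. There are $|\mathcal S|-1$ branching nodes. For $C\in\mathcal S$, define
$$b_C=\min\Big\{h,\ \tfrac18\min_\nu(\pm g_\nu)_+\Big\}.$$
Here $\nu$ ranges over the branching ancestors of $C$, each sign makes $\pm g_\nu$ positive on $C$, and an empty minimum is infinite.

Then $b_C=h$ on $C$. Two leaves use opposite signs at their lowest common ancestor, so the supports are disjoint. Hence, for any pair $u,v$, at most two bumps differ at $u$ and $v$. Each such difference is at most $\frac18\max_\nu|g_\nu(u)-g_\nu(v)|$, with the maximum over branching nodes. It follows that
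$$\sum_{C\in\mathcal S}\mathcal E_x(b_C)\le\frac28\sum_{\nu\text{ branching}}\mathcal E_x(g_\nu)<\frac{|\mathcal S|}4.$$
So at least half of these bumps have energy at most $1/2$. They form one layer. Their differences are also bounded by $d_{x,q}(u,v)$, so (1) gives $q\sum_C\mathcal E_x(b_C)\le2\alpha_x$.

*Step 3: iteration.* Begin with $\mathcal S$ equal to all leaves. Remove the leaves that received a bump and repeat Step 2, recomputing the branching nodes. At most $L$ layers exhaust the tree. Build the first tree on $\mathcal U$, and each later tree on the users discarded by the previous one. At most $L$ trees exhaust $\mathcal U$. ∎

### B.3 Balancing the Competition between Arms

Apply Lemma B.2 to every arm and level, and index all the bumps by $j$. Bump $b_j$ has arm $x_j$, level $q_j$, support $S_j$ and energy $E_j\le1/2$.

Let $\mathsf m$ be the probability measure on $\mathcal U\times[h/2,h)$ that is the product of $\pi$ and the uniform distribution. Let $H_j=\{(u,s):b_j(u)>s\}$ in this space. For weights $y_j\in[0,q_j]$, define the *load* and the *shares* by
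$$\Lambda=\sum_jy_j\mathbf 1_{H_j},\qquad\beta_j=y_j\int_{H_j}\frac{d\mathsf m}{1+\Lambda},\qquad\beta=\sum_j\beta_j=\int\frac{\Lambda}{1+\Lambda}\,d\mathsf m.$$

Choose the weights to maximize $\sum_jy_j$ subject to $\beta_j\le\tau$ for all $j$. The feasible set is compact and contains zero, so a maximizer exists. Call bump $j$ and its core *saturated* if $\beta_j=\tau$. Raising one weight cannot raise any other share. Therefore every unsaturated bump has $y_j=q_j$.

**Lemma B.3.** *There are a plan $D$ and levels $q_x(u)$, for $u\in U$, such that $d_{x,q_x(u)}(u,z_x(u))\le\varepsilon$ and*
$$\frac{k(D)}\varepsilon+T\varepsilon\,\pi(\mathcal U\setminus U)+T\varepsilon\sum_{u\in U}\pi_u\sum_xq_x(u)\le4T\varepsilon\beta+\frac18.$$

**Proof.** Let $q_x(u)$ be the smallest level at which the core of arm $x$ containing $u$ is saturated. If there is no such level, set $q_x(u)=2$. Define
$$\sigma(u)=\sum_xq_x(u)\,\mathbf 1\{q_x(u)>2^{-L}\},\qquad U=\{u:\sigma(u)\le1\}.$$
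For $u\in U$, every $q_x(u)$ is at most $1$. Fix one user in each core, and let $z_x(u)$ be the fixed user of the core of arm $x$ and level $q_x(u)$ that contains $u$. Lemma B.2 gives the distance bound.

At most $\beta/\tau$ cores are saturated, so $k(D)/\varepsilon\le T\varepsilon\beta$.

If $q_x(u)>2^{-L}$, then the core containing $u$ at level $q_x(u)/2$ is unsaturated. It contributes $q_x(u)/2$ to $\Lambda(u,s)$ for every $s$. Thus, for all $(u,s)$,
$$\min\{1,\sigma(u)\}\le\min\{1,2\Lambda(u,s)\}\le\frac{3\Lambda(u,s)}{1+\Lambda(u,s)}.$$
The other two terms on the left therefore total at most $T\varepsilon(3\beta+a2^{-L})\le3T\varepsilon\beta+1/8$. ∎

### B.4 A Hard Prior

**Lemma B.4.** *For every admissible system, $R^*=\Omega(T\varepsilon\beta/L^6)$.*

**Proof.** *Step 1: one layer per arm.* Each arm has at most $(L+1)L^2$ layers. Keep the one with the largest total share. Then discard the kept layer with the smallest total share, and call its arm $x_0$. Since $a\ge2$, the set $J$ of remaining bumps satisfies
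$$\sum_{j\in J}\beta_j\ge\frac{\beta}{2(L+1)L^2},\qquad\sum_{j\in J:\,x_j\in B}y_jE_j\le2\quad\text{for every group }B.\tag{3}$$
From now on, all indices lie in $J$. The remaining load $\Lambda'=\sum_{j\in J}y_j\mathbf 1_{H_j}$ is at most $\min(\Lambda,a)$.

For $\kappa\in\{2^4,\dots,2^L\}$, put
$$H_j^\kappa=H_j\cap\{\Lambda'\le\kappa/4\},\qquad\beta_j^\kappa=\frac{y_j}{\kappa}\,\mathsf m(H_j^\kappa).$$
At each point, the least such $\kappa$ with $\kappa\ge4\Lambda'$ exists and is at most $16(1+\Lambda)$. So $\sum_\kappa\beta_j^\kappa\ge\beta_j/16$. Since $\beta_j\le\tau$, this gives
$$\sum_\kappa\min\{\tau,\beta_j^\kappa\}\ge\beta_j/16.\tag{4}$$

*Step 2: the instances.* Fix $\kappa$. Draw independent Bernoulli variables $Z_j$ with means $\rho_j=y_j/\kappa\le1/16$. Set $f^Z_{x_0}\equiv\frac12+\frac h2$. For an arm $x\ne x_0$ in group $B$, set
$$f_x^Z=\begin{cases}\frac12+\max_{j:\,x_j=x}Z_jb_j&\text{if }\sum_{j:\,x_j\in B}Z_jE_j\le1,\\[2pt] \frac12&\text{otherwise.}\end{cases}$$
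The energy of a pointwise maximum is at most the sum of the energies, so $f^Z\in\mathcal F$ for every $Z$. Rewards are Bernoulli.

Let $f^{j,0}$ and $f^{j,1}$ be the instances obtained by setting $Z_j$ to $0$ and to $1$. Call the other bits $Z_{-j}$ *good* if $\sum_{i\ne j:\,x_i\in B}Z_iE_i\le1/2$, where $B$ is the group of $x_j$. By (3) and Markov's inequality, this has probability at least $3/4$. In that case, since $E_j\le1/2$, the two instances differ only by the addition of $b_j$ to arm $x_j$.

Define the advantage
$$\Delta_j(u)=\mathbf 1\{Z_{-j}\text{ good}\}\cdot\Big(\tfrac12+b_j(u)-\max_xf^{j,0}_x(u)\Big)_+.$$
It depends only on $Z_{-j}$, vanishes outside $S_j$, and is at most $h/2$.

*Step 3: charging regret to bumps.* Fix a learner, and let
$$N_j=\sum_t\mathbf 1\{x_t=x_j,\ u_t\in S_j\},\qquad Y_j=\sum_t\Delta_j(u_t)\mathbf 1\{x_t\ne x_j\}.$$
If $Z_j=0$, every round counted by $N_j$ loses at least $h/2$ against $x_0$. A round is counted by at most one $N_j$, because the bumps of an arm have disjoint supports.

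If $Z_j\Delta_j(u)>0$, then $x_j$ is the unique best arm at $u$, by a margin of at least $\Delta_j(u)$. For each $u$, this holds for at most one $j$. The regret $\bar R_\kappa$ averaged over $Z$ therefore satisfies
$$2\bar R_\kappa\ge\sum_j\mathbb E\Big[\tfrac h2(1-Z_j)N_j+Z_jY_j\Big].\tag{5}$$

*Step 4: testing one bump.* Fix $j$ and a good $Z_{-j}$. Let $\mathbb P_0,\mathbb P_1$ be the laws of the interaction under the two instances, and let $\Gamma_j=T\sum_u\pi_u\Delta_j(u)$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le-\tfrac12\ln(1-4h^2)\,\mathbb E_0N_j\le4h^2\,\mathbb E_0N_j.$$

If $\mathbb E_0N_j\ge1/(32h^2)$, the $j$-th term of (5) has conditional expectation at least $1/(128h)$.

Otherwise, Pinsker's inequality bounds the total variation distance by $1/4$. Since $u_t$ is independent of the past,
$$\mathbb E_1Y_j\ge\sum_{t,u}\pi_u\Delta_j(u)\Big(\tfrac34-\mathbb P_0(x_t=x_j\mid u_t=u)\Big)\ge\tfrac34\Gamma_j-\tfrac h2\,\mathbb E_0N_j.$$
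As $\rho_j\le1-\rho_j$, the conditional expectation is then at least $\frac34\rho_j\Gamma_j$. In both cases it is at least
$$\min\Big\{\frac1{128h},\ \frac34\rho_j\Gamma_j\Big\}.\tag{6}$$

*Step 5: averaging over the other bumps.* All terms of (5) are nonnegative, so we may assume $\beta_j^\kappa>0$. If $Z_{-j}$ is good, let $\eta$ be the $\mathsf m$-fraction of $H_j^\kappa$ that lies in no $H_i$ with $i\ne j$ and $Z_i=1$. Otherwise let $\eta=0$. A point of $H_j^\kappa$ lies in such an $H_i$ with probability at most $\Lambda'/\kappa\le1/4$. Hence $\mathbb E\eta\ge1/2$.

For good $Z_{-j}$, the advantage $\Delta_j(u)$ is at least the length of the set of $s\in[h/2,h)$ for which $(u,s)$ lies in $H_j$ and in no such $H_i$. Therefore $\rho_j\Gamma_j\ge\frac12Th\,\eta\,\beta_j^\kappa$.

Also $1/(128h)\ge\frac38Th\tau$, because $\varepsilon^2\ge48h^2$. So (6) is at least $\frac38Th\,\eta\min\{\tau,\beta_j^\kappa\}$, and (5) gives
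$$2\bar R_\kappa\ge\frac3{16}\,Th\sum_j\min\{\tau,\beta_j^\kappa\}.$$
Average over the at most $L$ values of $\kappa$, and apply (4) and (3). The learner's worst-case regret is $\Omega(Th\beta/L^4)=\Omega(T\varepsilon\beta/L^6)$. ∎

### B.5 Completing the Proof of Theorem 5.1

Use the system of Lemma B.1. By that lemma, the left side of the inequality in Lemma B.3 is at least $\mathbb E_\mu\mathrm{cost}_\varepsilon(D,f)$. Together with (2), this gives
$$V_\varepsilon\le4T\varepsilon\beta+1/8.\tag{7}$$
Choose the scale with $V_\varepsilon=\mathsf C\ge1$. Then $T\varepsilon\beta\ge\mathsf C/5$, and Lemma B.4 gives $R^*=\Omega(\mathsf C/L^6)$. ∎

## C Proofs of the Corollaries

### C.1 Proof of Corollary 5.2

Let $\mathsf H$ be the max–min expression. As with $\mathsf C$, we have $\mathsf H\ge1$. Using the centers of the covering balls as representatives gives zero error, so $\mathsf C\le\mathsf H$. This proves the upper bound.

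For the lower bound, the sets $\Phi_{x,q}=\{d_x(\cdot,v):v\in\mathcal U\}$ form an admissible system with $\alpha_x=0$ and $d_{x,q}=d_x$. The plan of Lemma B.3 has $k(D)\ge\sum_x\mathcal N_x(U,\varepsilon)$. At the maximizing scale, this gives $\mathsf H\le4T\varepsilon\beta+1/8$. Now apply Lemma B.4. ∎

### C.2 Proof of Corollary 5.3

Fix a scale and the system of Lemma B.1. Consider one layer of arm $x$ at level $q$, and write $\lambda=\lambda_{x,k+1}$ for the minimizing $k$. Norms are taken in $L^2(\pi)$.

Disjointness of the supports gives $\mathcal E_x(\sum_jc_jb_j)\le2\sum_jc_j^2E_j$. By the Courant–Fischer theorem, at most $k$ bumps of the layer satisfy $E_j<\frac\lambda2\|b_j\|^2$. Each of these has $\beta_j\le\tau$. Every other bump has
$$\beta_j\le q\,\pi(b_j>h/2)\le\frac{4q\|b_j\|^2}{h^2}\le\frac{8qE_j}{\lambda h^2}.$$
The total share of the layer is thus at most $k\tau+16/(\lambda h^2)$.

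Summing over layers in (7) gives $V_\varepsilon=O(L^7\sum_x\tilde d_x/\varepsilon)$. Multiplying by $V_\varepsilon\le T\varepsilon$ gives $\mathsf C^2=O(L^7T\sum_x\tilde d_x)$. Now apply Theorem 5.1. ∎

### C.3 Proof of Corollary 5.4

Let $\delta=(a^{1+1/p}/T)^{1/3}$ and $K=\lceil a^{1/p}/\delta\rceil$. Then $a\le K\le n$ and $T\delta^2\le aK\le2T\delta^2$. Divide each path into $K$ intervals whose sizes differ by at most one. By Theorem 5.1, it suffices to show that $\mathsf C=\Theta(T\delta)$.

**[Upper Bound]** For $\varepsilon\le\delta$, use $V_\varepsilon\le T\varepsilon$. For $\varepsilon>\delta$, take $U=\mathcal U$ and one representative per interval. By Hölder's inequality, the oscillations $\omega_I$ of $f_x$ on the intervals satisfy $\sum_I\omega_I^p\le K^{1-p}$. Each interval has mass at most $2/K$, and $(\omega-\varepsilon)_+\le\omega^p\varepsilon^{1-p}$. Thus $\mathrm{err}_\varepsilon\le2aK^{-p}\varepsilon^{1-p}\le2\delta$, and the cost is at most $4T\delta$.

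**[Lower Bound]** Choose a scale $\varepsilon\in(\delta/384,\delta/192]$, which exists since $n\ge T\ge16$. For each arm, select $\lfloor K/a\rfloor$ intervals uniformly at random. On a selected interval with $m$ users, give the $i$-th user the value
$$2\varepsilon\min\{1,\ 8i/m,\ 8(m+1-i)/m\}.$$
Set $f_x=0$ elsewhere. At most $3n/a$ edges have a nonzero difference, and each difference is at most $32\varepsilon K/n$. The energy is therefore at most $\frac3a(32\varepsilon K)^p\le1$.

A plan with $\pi(U)<3/4$ or $k(D)>aK/8$ costs $\Omega(T\delta)$. For any other plan, give each pair $(u,x)$ mass $\pi_u$, so that the total mass is $a$. Each of the following conditions holds on mass at most $a/4$:

- $u\notin U$;
- the minimum in the display is below $1$ at the position of $u$;
- the interval of $u$ contains a representative for $x$.

The remaining pairs have mass at least $a/4$. For each of them, with probability at least $1/(4a)$, the interval of $u$ is selected and that of $z_x(u)$ is not. The two values then differ by $2\varepsilon$. So the expected error is at least $\varepsilon/16$, and $V_\varepsilon=\Omega(T\delta)$. ∎

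### C.4 Proof of Corollary 5.5

The class is given by the Lipschitz constraints $d_x(u,v)=|u_x-v_x|$. Two representatives per arm give zero error, so $V_\varepsilon\le\min\{T\varepsilon,2a/\varepsilon\}\le\sqrt{2aT}$.

Now suppose a class with shared penalties $\psi_{uv}$ contains these instances. Each coordinate function then has energy at most $1$. Every two users differ in some coordinate, so $\sum_{\{u,v\}}\psi_{uv}(1)\le a$. By convexity, a function with oscillation at most $a^{-2}$ has energy at most $1/a$. The class therefore contains every array with entries in $[\frac12,\frac12+a^{-2}]$.

Let $\delta=\frac18\sqrt{n/T}\le a^{-2}$. Independently for each user, pick arm $1$ or $2$ uniformly and give it mean $\frac12+\delta$. Give all other arms mean $\frac12$, with Bernoulli rewards throughout. Flipping one user's choice changes the law of the interaction by KL divergence at most $4\delta^2T/n=1/16$. By Pinsker's inequality, every learner misses the best arm with probability at least $3/8$ in each round. Its regret is at least $\frac38\delta T=\Omega(\sqrt{nT})$. ∎

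The last construction works for any $n\le T$ with uniform $\pi$, and each arm takes at most two values in it. This proves the claim in Section 3 that side information about the graphs is necessary.
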